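\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The Exact Sharpness Drift of Normalized\\ Stochastic Second Order Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic second-order methods have been proposed as a way to reach flat minima. We determine where they lead when each step uses one pattern and has a prescribed length. The direction is $h(H)g$, where $g$ and $H$ are the gradient and the exact Hessian of the squared error on that pattern, and $h$ is a positive, locally Lipschitz spectral filter. We treat smooth models with a scalar output, started at an exact fit with linearly independent pattern gradients, in the limit of small steps and without label noise. The iterates drift along the manifold of exact fits under two forces: the gradient of an explicit sharpness potential, and a circulation between the patterns. The potential penalizes a Hessian radius $\rho$ when $h(\rho)>h(0)/2$ and rewards it when $h(\rho)<h(0)/2$. If the step lengths are drawn from a Rayleigh law, the circulation vanishes on every problem and the drift is an exact gradient flow. No other law with finite moments has this property. For each of them, the constant step included, there is a two-layer network on which the potential increases. In a sparse regression model, the damping of the Newton direction decides between the minimal $\ell_1$ interpolant and a diverging Hessian radius.
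\end{abstract}

\section*{Key Contributions}
In the setting of the abstract, which Section~\ref{sec:model} makes precise, we obtain the following.
\begin{itemize}
\item A limit theorem for the slow drift of one-pattern rules, valid also for the constant step (Theorem~\ref{th:limit});
\item A closed-form sharpness potential for every filter $h$, and convergence to its gradient flow under Rayleigh step lengths (Theorem~\ref{th:flow});
\item Uniqueness: only the Rayleigh laws prevent this potential from increasing on every problem (Theorem~\ref{th:only});
\item An exact damping threshold for $\ell_1$ recovery by a diagonal network with $\pm1$ inputs (Corollary~\ref{cor:sparse});
\item Absence of any rest point for the drift of the Mehouachi--Kasmi direction, computed from unregularized adjoints, on bias-free leaky ReLU networks with one pattern (Corollary~\ref{cor:mk}).
\end{itemize}

\section{Introduction}
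An overparameterized network fits its training set in many ways, and the optimizer chooses among them. Flat minima have long been associated with good generalization~\cite{hs}. Mehouachi and Kasmi~\cite{mk} made them one of three requirements for a second-order method, together with linear cost and tolerance of non-convexity. They solve the Newton equation for a single pattern, correct its signs in the manner of~\cite{dauphin}, and tune a regularization with the aim of reducing the radius of the stochastic Hessian. After this tuning, the length of the weight update does not shrink with the error. Such a method keeps moving once the data are fitted, and their work leaves open where it goes. There is reason for doubt, since approximate second-order methods have been observed to find sharper minima than SGD~\cite{sassha}.

The existing analyses of motion along a manifold of minimizers fall mostly into two groups. In the first, the fluctuations around the manifold are much larger than one step. SGD with label noise then decreases the trace of the Hessian~\cite{blanc,damian,lwa}, other noise covariances can produce drifts that derive from no potential~\cite{damian,lwa}, and Adam decreases a different measure of sharpness~\cite{adam}. Sharpness-aware minimization with one pattern per step also decreases the trace, when its step is small compared with its perturbation radius~\cite{wen}. In the second group, the full gradient is normalized and the iterates oscillate at the scale of one step. Arora, Li and Panigrahi~\cite{alp} proved that a slightly perturbed normalized gradient descent follows the gradient flow of the logarithm of the top Hessian eigenvalue; see also~\cite{josz}. Theirs is the closest result to ours. Normalized steps on single patterns are studied in~\cite{ltz} for a different question, the limiting direction of a classifier.

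With normalized steps on single patterns, neither description applies. The fluctuations form a discontinuous Markov chain whose jumps are as large as the fluctuations themselves. They have no diffusion limit, and they do not settle on one eigenvector.

We study the iteration
\begin{equation}\label{eq:intro}
\theta_{t+1}=\theta_t-\eta\,\xi_t\,\frac{h(H_{i_t})\,g_{i_t}}{\|h(H_{i_t})\,g_{i_t}\|},
\end{equation}
where the pattern $i_t$ is drawn with probabilities $p_i$, and the $\xi_t>0$ are independent copies of a variable $\xi$. The usual constant step is $\xi=1$. At an exact fit, let $\rho_i$ be the spectral radius of $H_i$. The quantity that governs the motion is
\begin{equation}\label{eq:S}
S_h=\sum_i p_i\,\Psi_h(\rho_i),\qquad \Psi_h'(\rho)=\frac1\rho\left(2-\frac{h(0)}{h(\rho)}\right).
\end{equation}
Our main result concerns the limit $\eta\to0$ on the time scale $\eta^{-2}$, for smooth scalar-output models started within $O(\eta)$ of an exact fit with independent pattern gradients. For every positive, locally Lipschitz $h$ and every $\xi$ with finite moments of all orders, three properties are equivalent:
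\begin{itemize}
\item on every problem, the iterates follow the gradient flow of $S_h$ along the exact fits;
\item on no problem does $S_h$ increase in the limit;
\item $\xi$ has a Rayleigh law, that is, $\Pb(\xi>x)=e^{-x^2/(2\sigma^2)}$ for some $\sigma>0$.
\end{itemize}
For the gradient and Gauss--Newton directions, $\Psi_h=\log\rho$. For the exact Newton direction with damping $\mu$, and for its saddle-free version, $\Psi_h=\log\rho-\rho/\mu$. The exact Hessian thus reverses the preference for flatness as soon as the curvature exceeds the damping.

Several of our tools are classical. We average with occupation measures, following Kurtz~\cite{kurtz}. The circulation acts through Lie brackets, as rapidly oscillating controls do~\cite{sl}. The invariant density for one pattern is that of the reflected random walk~\cite{feller,knight}. The uniqueness proof ends with a characterization of the Gaussian law of the type studied by Braverman~\cite{braverman}. We prove the versions that we need.

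Section~\ref{sec:model} sets up the model, and Section~\ref{sec:drift} derives the slow drift of a general one-pattern rule. Section~\ref{sec:closed} computes it for~\eqref{eq:intro} and treats the Rayleigh law. Section~\ref{sec:only} excludes all other laws. Two applications follow in Section~\ref{sec:app}, and Section~\ref{sec:end} lists what remains open. Each statement is placed at the end of the derivation that proves it.

\section{One-Pattern Learning and the Stochastic Hessian}\label{sec:model}

\subsection{The model and its exact fits}
There are $m$ patterns $(x_i,y_i)$ with scalar labels. The residuals $r_i(\theta)=f(\theta,x_i)-y_i$ are assumed to be $C^\infty$ on an open subset of $\R^P$. For a leaky ReLU network, this is the set where no pre-activation vanishes. The cost $r_i^2/2$ has gradient and Hessian
\[
g_i=r_i\nabla r_i,\qquad H_i=\nabla r_i\nabla r_i^T+r_i\nabla^2r_i .
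\]
Let $\Gamma$ be the manifold on which all $r_i$ vanish and the $\nabla r_i$ are linearly independent. We put $\rho_i=\|\nabla r_i\|^2$, which is the radius of $H_i$ on $\Gamma$. We put $s_i=1$ if $r_i\ge0$, and $s_i=-1$ otherwise.

A rule is a family of measurable vector fields $R_i$, defined near $\Gamma$, and used as follows:
\begin{equation}\label{eq:rule}
\theta_{t+1}=\theta_t-\eta\,\xi_tR_{i_t}(\theta_t),\qquad \theta_0=\theta^*+O(\eta),\quad \theta^*\in\Gamma .
\end{equation}
The starting point is deterministic. All $i_t$ and $\xi_t$ are independent, with $\Pb(i_t=i)=p_i>0$. Throughout the paper, $\xi>0$ has finite moments of all orders. We write
\[
M_1=\E\xi,\qquad M_2=\E\xi^2,\qquad c_*=\frac{M_2}{2M_1},\qquad \theta^\eta(\tau)=\theta_{\lfloor\tau/\eta^2\rfloor}.
\]

\subsection{Spectral directions near an exact fit}
A \emph{filter} is a positive, locally Lipschitz function $h$ on some interval $(-\delta,\infty)$ with $\delta>0$. Its \emph{spectral rule} is
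\[
R_i=s_i\,\frac{h(H_i)\nabla r_i}{\|h(H_i)\nabla r_i\|},
\]
which agrees with~\eqref{eq:intro} when $r_i\ne0$. The damped Newton direction has $h(\lambda)=1/(\lambda+\mu)$, and the saddle-free one has $h(\lambda)=1/(|\lambda|+\mu)$. The Gauss--Newton direction of one pattern is parallel to $g_i$, so it corresponds to $h=1$.

Let $V_i=\nabla r_i/\sqrt{\rho_i}$, and let $D_V$ denote differentiation along $V$. Then
\begin{equation}\label{eq:DV}
D_{V_j}V_i=\rho_i^{-1/2}\,(I-V_iV_i^T)\,\nabla^2r_i\,V_j .
\end{equation}
We drop the index $i$ for a moment. The matrix $H=\rho VV^T+r\nabla^2r$ has one simple eigenvalue $\rho'=\rho+O(r)$, and all its other eigenvalues are $O(r)$. By first-order perturbation theory, the projection of $V$ on the top eigenvector is $V+rz+O(r^2)$, where $z=\rho^{-1/2}D_VV$ is orthogonal to $V$. Hence
\[
h(H)V=h(\rho')(V+rz)-h(0)\,rz+O(r^2).
\]
After normalization,
\begin{equation}\label{eq:expand}
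R_i=s_iV_i+|r_i|\,U_i+O(r_i^2),\qquad U_i=\left(1-\frac{h(0)}{h(\rho_i)}\right)\rho_i^{-1/2}D_{V_i}V_i .
\end{equation}

Only two features of this expression matter in the next section. We call a rule \emph{regular} if it has them.
\begin{itemize}
\item[(A1)] Near each point of $\Gamma$, $R_i=s_iV_i+|r_i|U_i+O(r_i^2)$, with $V_i$ smooth and $U_i$ locally Lipschitz.
\item[(A2)] Let $K_{ij}=\ip{\nabla r_i}{V_j}$, and let $e_i$ be the standard basis of $\R^m$. At each point of $\Gamma$ there is a symmetric positive definite matrix $Q$ such that
\[
\sum_ip_is_i\ip{Qw}{Ke_i}>0\quad\text{for all } w\ne0 \text{ and } s\in\{\pm1\}^m \text{ with } s_iw_i\ge0 \text{ for all } i.
\]
\end{itemize}
Spectral rules are regular. Indeed, let $G_{ij}=\ip{V_i}{V_j}$ and $J=\operatorname{diag}(\sqrt{\rho_i})$. Then $K=JG$, and the choice $Q=(JGJ)^{-1}$ turns the sum into $\sum_ip_i|w_i|/\sqrt{\rho_i}$.

\section{Beyond the First Fit: the Slow Drift}\label{sec:drift}
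In this section the rule is regular, and $\mathcal C$ is a compact neighborhood of $\theta^*$ in $\Gamma$. All estimates are uniform over $\mathcal C$. Condition (A2) is open in $\theta$ and convex in $Q$, so a partition of unity makes $Q$ a smooth function on $\Gamma$. It also makes $K$ invertible, since a nonzero $w$ with $K^TQw=0$ would violate it. Let $\Pi$ be the projection onto the tangent space of $\Gamma$ along the span of the $V_j$. On $\Gamma$ we define
\[
A_{ij}=D_{V_j}V_i+K_{ij}U_i,\qquad B_{ij}=\Pi A_{ij}.
\]

\subsection{Fast and slow variables}
By the inverse function theorem, the formula
\[
\theta=\zeta+\eta\sum_ja_jV_j(\zeta),\qquad \zeta\in\Gamma,\quad a\in\R^m,
\]
defines smooth coordinates $(\zeta,\eta a)$ near $\mathcal C$. Consider one step with pattern $i$. Put $\ell=1+|a|+\xi$, and suppose that $\ell=O(\eta^{-1/4})$. Since $|r_i|=\eta s_i(Ka)_i+O(\eta^2|a|^2)$, the new point is
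\[
\theta'=\Big[\zeta+\eta\sum_j(a-\xi s_ie_i)_jV_j(\zeta)\Big]-\eta^2\xi s_i\sum_ja_jA_{ij}(\zeta)+O(\eta^3\ell^3).
\]
The point in brackets has the same slow coordinate $\zeta$. The differential of the map $\theta\mapsto\zeta$ at that point is $\Pi+O(\eta\ell)$. Therefore
\begin{align}
\zeta'&=\zeta-\eta^2\xi s_i\sum_ja_jB_{ij}(\zeta)+O(\eta^3\ell^3),\label{eq:slow}\\
a'&=a-\xi s_ie_i+O(\eta\ell^2).\label{eq:fast}
\end{align}
If all $A_{ij}$ are tangent to $\Gamma$, the error in~\eqref{eq:fast} improves to $O(\eta^2\ell^3)$, because the differential of $\theta\mapsto\eta a$ vanishes on tangent vectors up to $O(\eta\ell)$.

\subsection{Stationary laws and their circulation}\label{sec:stat}
For a function $\psi$ on $\R^m$, let
\[
\mathcal L\psi(a,s)=\sum_ip_i\big(\E\,\psi(a-\xi s_ie_i)-\psi(a)\big).
\]
A probability measure $\pi$ on $\R^m\times\{\pm1\}^m$ is \emph{stationary at $\zeta$} if it has finite moments of all orders, if $s_i(K(\zeta)a)_i\ge0$ almost surely for all $i$, and if $\int\mathcal L\psi\,d\pi=0$ for all bounded continuous $\psi$. We keep $s$ as a separate variable because ties $(Ka)_i=0$ may have positive probability.

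The last condition says that one step preserves the law of $a$, so it extends to polynomials $\psi$. The choice $\psi=a_ia_j$ shows that the matrix $\Omega=\Omega(\pi)$ defined by
\begin{equation}\label{eq:Omega}
M_1\,p_i\int s_ia_j\,d\pi=\frac{M_2}{2}\,p_i\,\delta_{ij}+\Omega_{ij}
\end{equation}
is antisymmetric. We call it the \emph{circulation} of $\pi$. Up to sign, $\Omega_{ij}$ is the mean area swept per step in the plane $(a_i,a_j)$.

We next need a moment bound. Let $w$ satisfy $s_iw_i\ge0$ for all $i$, let $\Lambda=\ip{Qw}{w}$, and suppose that a random step changes $\Lambda$ by
\begin{equation}\label{eq:Delta}
\Delta=-2\xi s_i\ip{Qw}{Ke_i}+O(1+\xi^2).
\end{equation}
By (A2) and compactness, $\E\Delta\le C-c|w|$ with $c>0$. Moreover $\E|\Delta|^k=O((1+|w|)^k)$. The binomial formula gives, for every integer $q\ge1$,
\begin{equation}\label{eq:lyap}
\E\big[(\Lambda+\Delta)^q-\Lambda^q\big]\le C_q-c_q|w|^{2q-1},\qquad c_q>0.
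\end{equation}
We apply this with $w=Ka$ and integrate against a stationary law. The left side integrates to zero, so every moment of $a$ is bounded uniformly over all stationary laws at points of $\mathcal C$. The other two defining conditions are closed under weak convergence. It follows that the set
\[
\mathcal O(\zeta)=\{\Omega(\pi):\ \pi\text{ is stationary at }\zeta\}
\]
is convex, compact and locally bounded, and has a closed graph in $\zeta$. The same is true if $a$ is required to lie in a fixed closed set.

\subsection{Passing to the limit}\label{sec:limit}
Fix $T>0$, and replace $\xi_t$ by $\min(\xi_t,\eta^{-1/4})$. With probability tending to one, this changes no step before time $T/\eta^2$. The moments of the truncated variable converge to those of $\xi$. Let $t_*$ be the first time at which $\zeta_t\notin\mathcal C$, or $|a_t|>\eta^{-1/4}$, or $t\ge T/\eta^2$.

Put $w_t=r(\theta_t)/\eta=K(\zeta_t)a_t+O(\eta|a_t|^2)$. Its norm is comparable to $|a_t|$, and its signs are the $s_i$. By~\eqref{eq:slow} and~\eqref{eq:fast}, the increments of $\Lambda_t=\ip{Q(\zeta_t)w_t}{w_t}$ have the form~\eqref{eq:Delta} before $t_*$, because $\eta\ell^3=O(1)$. Summing~\eqref{eq:lyap} yields
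\begin{equation}\label{eq:moments}
\E|a_{t_*}|^{2q}+\E\sum_{t<t_*}|a_t|^{2q-1}=O(\eta^{-2})\qquad\text{for every }q .
\end{equation}
With $q=5$ we get $\Pb(|a_{t_*}|>\eta^{-1/4})=O(\eta^{1/2})$. Also, $\theta_t-\zeta_t\to0$ uniformly for $t\le t_*$.

Let $\mathfrak m_\eta(d\tau,da,ds)$ be the occupation measure, equal to $d\tau$ times the point mass at $(a_t,s(\theta_t))$ for $\eta^2t\le\tau<\eta^2(t+1)$ and $t<t_*$. Let $\zeta^\eta$ be the path $\zeta_t$ in the time $\tau=\eta^2t$, stopped at $t_*$. We sum~\eqref{eq:slow} and replace each main term by its conditional mean. By~\eqref{eq:moments}, the martingale that we discard has variance $O(\eta^2)$, and the errors have a sum of mean $O(\eta)$. Doob's inequality gives, uniformly in $\tau$ and in probability,
\begin{equation}\label{eq:integral}
\zeta^\eta(\tau)=\theta^*-M_1\sum_{i,j}p_i\int_{\tau'\le\tau}s_ia_j\,B_{ij}(\zeta^\eta(\tau'))\,d\mathfrak m_\eta+o(1).
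\end{equation}
For $\psi\in C^1_c(\R^m)$, the sum $\eta^2\sum_t(\psi(a_{t+1})-\psi(a_t))$ telescopes to $O(\eta^2)$. The same argument applied to~\eqref{eq:fast} therefore gives
\begin{equation}\label{eq:gen}
\sup_\tau\Big|\int_{\tau'\le\tau}\mathcal L\psi\,d\mathfrak m_\eta\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}

By~\eqref{eq:moments}, all moments of $\mathfrak m_\eta$ are bounded in probability. By~\eqref{eq:integral} and the Cauchy--Schwarz inequality, $\zeta^\eta$ is within $o(1)$ of a path whose $\frac12$-H\"older constant is bounded in probability. Every sequence $\eta\to0$ thus has a subsequence along which $(\zeta^\eta,\mathfrak m_\eta,\eta^2t_*)$ converges in law to some $(\zeta,\pi_\tau\,d\tau,\tau_*)$. Either $\tau_*=T$, or $\zeta(\tau_*)$ lies on the boundary of $\mathcal C$.

Almost surely, $\pi_\tau$ is stationary at $\zeta(\tau)$ for almost every $\tau<\tau_*$. Its moments are finite by Fatou's lemma. The sign condition follows from $s_i(K(\zeta_t)a_t)_i\ge-O(\eta^{1/2})$. Invariance follows from~\eqref{eq:gen} for a countable dense family of $\psi$, since $\mathcal L\psi$ is bounded and continuous in $(a,s)$. The moment bounds allow us to pass to the limit in~\eqref{eq:integral}. With~\eqref{eq:Omega}, we find that $\zeta$ is an absolutely continuous solution of
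\begin{equation}\label{eq:incl}
\dot\zeta\in\Big\{-\frac{M_2}{2}\sum_ip_iB_{ii}(\zeta)-\sum_{i,j}\Omega_{ij}B_{ij}(\zeta):\ \Omega\in\mathcal O(\zeta)\Big\},\qquad \zeta(0)=\theta^* .
\end{equation}
The right side is bounded on $\mathcal C$. We have proved the following.

\begin{theorem}\label{th:limit}
Let the rule be regular. Let $T>0$ be such that, for some compact neighborhood $\mathcal C$ of $\theta^*$ in $\Gamma$, no solution of~\eqref{eq:incl} reaches the boundary of $\mathcal C$ by time $T$. Every sufficiently small $T$ qualifies. Then the uniform distance on $[0,T]$ from $\theta^\eta$ to the set of solutions of~\eqref{eq:incl} tends to zero in probability as $\eta\to0$.
\end{theorem}

We record one by-product. Along the subsequences above, the third moment of $\mathfrak m_\eta$ converges to that of $\pi_\tau\,d\tau$, and stationary laws have uniformly bounded third moments. Together with the law of large numbers for $\xi_t^3$, this gives a constant $C$, independent of $T$, such that
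\begin{equation}\label{eq:cubes}
\Pb\Big(\eta^2\sum_{t<T/\eta^2}(1+|a_t|+\xi_t)^3\le CT\Big)\longrightarrow1 .
\end{equation}

\section{Closed Form Formulas for the Drift}\label{sec:closed}

\subsection{Spectral adjustment: the factor two}
For a spectral rule, $\Pi$ is the orthogonal projection on the tangent space, and $K_{ii}=\sqrt{\rho_i}$. Write $\nabla_\Gamma=\Pi\nabla$. Since $\nabla\rho_i=2\sqrt{\rho_i}\,\nabla^2r_iV_i$, formula~\eqref{eq:DV} gives $\Pi D_{V_i}V_i=\nabla_\Gamma\rho_i/(2\rho_i)$. By~\eqref{eq:expand},
\[
B_{ii}=\left(2-\frac{h(0)}{h(\rho_i)}\right)\frac{\nabla_\Gamma\rho_i}{2\rho_i}=\frac12\nabla_\Gamma\Psi_h(\rho_i).
\]
The inclusion~\eqref{eq:incl} becomes
\begin{equation}\label{eq:two}
\dot\zeta=-\frac{M_2}{4}\,\nabla_\Gamma S_h(\zeta)-\sum_{i<j}\Omega_{ij}\,(B_{ij}-B_{ji}),\qquad\Omega\in\mathcal O(\zeta).
\end{equation}
The first term depends on the law of $\xi$ only through a change of speed. It penalizes $\rho_i$ as long as the filter shortens the curved direction by less than a factor two relative to the flat directions. Beyond that factor, it rewards $\rho_i$. For $h=1$, the vector $B_{ij}-B_{ji}$ in the second term is the tangential part of the Lie bracket of $V_j$ and $V_i$.

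\subsection{Case of a single pattern}
To understand the circulation, we first solve the chain in one dimension. Let $(X,s)$ take values in $\R\times\{\pm1\}$ with $sX\ge0$, and let $\xi$ be independent of it. We call the pair \emph{invariant} if $X-\xi s$ has the law of $X$. No moment of $X$ is assumed. We call $\xi$ \emph{arithmetic} if it takes its values in $\lambda\Z$ for some $\lambda>0$. Put
\[
\varphi_\pm(z)=\E\big[e^{\mathrm izX};\,s=\pm1\big],\qquad
\chi(z)=\int_0^\infty e^{\mathrm izx}\,\Pb(\xi>x)\,dx=\frac{\E e^{\mathrm iz\xi}-1}{\mathrm iz}.
\]
Invariance is equivalent to
\begin{equation}\label{eq:WH}
\varphi_+(z)\,\chi(-z)=\varphi_-(z)\,\chi(z)\qquad(z\in\R).
\end{equation}
One solution is $\varphi_\pm(z)=\chi(\pm z)/(2M_1)$. It corresponds to the symmetric density
\begin{equation}\label{eq:q}
q_\xi(x)=\frac{\Pb(\xi>|x|)}{2M_1},\qquad\text{for which}\quad\int|x|\,q_\xi(x)\,dx=c_* .
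\end{equation}

Suppose that $\xi$ is not arithmetic. Then $\chi$ has no zero in the closed upper half-plane. By~\eqref{eq:WH} and Morera's theorem, there is an entire function $\Phi$ equal to $\varphi_+(z)/\chi(z)$ for $\operatorname{Im}z\ge0$, and to $\varphi_-(z)/\chi(-z)$ for $\operatorname{Im}z\le0$. Off the real axis,
\[
|\Phi(z)|\le\frac{|z|}{1-\E e^{-\xi|\operatorname{Im}z|}}\le C|z|\Big(1+\frac1{|\operatorname{Im}z|}\Big).
\]
On the circle $|z|=R$ we have $|z^2-R^2|=2R|\operatorname{Im}z|$, so $(z^2-R^2)\Phi(z)=O(R^3)$ there. The maximum principle gives $\Phi=O(R)$ on $|z|\le R/2$, and $\Phi$ is therefore affine. It is real and nonnegative on the whole imaginary axis, so it is constant. Thus $X$ has the density $q_\xi$.

Suppose instead that the values of $\xi$ are integers with greatest common divisor one, that $X$ is an integer, and that $s=1$ when $X=0$. Add to $X$ an independent variable $\Upsilon$, uniform on $(0,1)$. The pair $(X+\Upsilon,s)$ is again invariant, and its transforms contain the factor $(e^{\mathrm iz}-1)/(\mathrm iz)$. The function $\chi$ is this same factor times $\sum_{k\ge0}\Pb(\xi>k)e^{\mathrm ikz}$, and the series has no zero in the closed upper half-plane. The two quotients that define $\Phi$ are thus continuous up to the real axis, and the previous argument shows that $X+\Upsilon$ has the density $q_\xi$. Since $|X+\Upsilon|=|X|+s\Upsilon$ and $\E s=0$, we obtain the last claim below.

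\begin{lemma}\label{lem:one}
The density $q_\xi$, with $s=\operatorname{sign}X$, is invariant. If $\xi$ is not arithmetic, it is the only invariant law. In the integer case just described, every invariant pair has $\E X=-1/2$ and $\E|X|=c_*$.
\end{lemma}

\subsection{Removing the circulation: Rayleigh steps}
Let $\Pb(\xi>x)=e^{-x^2/(2\sigma^2)}$. Then $q_\xi$ is the density of $\mathcal N(0,\sigma^2)$. For a spectral rule, consider the normal displacement $Y=\sum_ja_jV_j$. Pattern $i$ applies the one-dimensional chain to $\ip{V_i}{Y}$ and leaves the orthogonal component of $Y$ unchanged. By Lemma~\ref{lem:one}, the isotropic Gaussian law of variance $\sigma^2$ on the normal space is therefore preserved by each pattern separately.

For $j\ne i$, the coefficient $a_j$ is a linear function of $Y$ that vanishes on $V_i$. Under the Gaussian law it is centered and independent of $s_i$. Hence $\Omega=0$.

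There is no other stationary law. Given one, use its conditional law of $s$ given $a$ to break ties. This defines a Markov chain for which both its marginal and the Gaussian law are invariant, since ties have Gaussian measure zero. The density of $\xi$ is positive on $(0,\infty)$. From any state, two consecutive steps with pattern $i$ therefore give $a_i$ a density that is positive almost everywhere: the first step can cross zero by any amount, and the second returns by any amount. After $2m$ steps, the chain thus charges every set of positive Lebesgue measure. Such a chain has at most one invariant probability measure, because two distinct ergodic ones would be mutually singular.

Thus $\mathcal O(\zeta)=\{0\}$ everywhere. The second term of~\eqref{eq:two} also vanishes, for any law of $\xi$, if $B_{ij}=B_{ji}$. In both cases~\eqref{eq:two} is a differential equation with a locally Lipschitz right side, and Theorem~\ref{th:limit} gives our main positive result.

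\begin{theorem}\label{th:flow}
Consider the spectral rule of a filter $h$. Assume that $\xi$ has a Rayleigh law, or that $B_{ij}=B_{ji}$ on $\Gamma$ for all $i,j$. Then, as $\eta\to0$, the path $\theta^\eta$ converges in probability to the solution of
\[
\dot\zeta=-\frac{M_2}{4}\,\nabla_\Gamma S_h(\zeta),\qquad\zeta(0)=\theta^*,
\]
uniformly on every interval $[0,T]$ on which this solution exists in $\Gamma$. For $h=1$, the potential is $\sum_ip_i\log\rho_i$. For the damped Newton and saddle-free directions, it is $\sum_ip_i(\log\rho_i-\rho_i/\mu)$.
\end{theorem}

\section{The Step Length and its Only Safe Law}\label{sec:only}
We now show that every other law fails. A \emph{configuration} consists of a basis of unit vectors $\nu_1,\dots,\nu_m$ of $\R^m$ and of probabilities $p_i>0$. Its stationary laws are those of Section~\ref{sec:stat}, with $K$ equal to the Gram matrix $G_{ij}=\ip{\nu_i}{\nu_j}$. With $Y=\sum_ja_j\nu_j$, formula~\eqref{eq:Omega} shows that
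\begin{equation}\label{eq:zero}
\Omega=0\quad\Longrightarrow\quad\E[s_iY]=c_*\nu_i\quad\text{and}\quad\E|\ip{\nu_i}{Y}|=c_*\quad\text{for all }i .
\end{equation}

\subsection{Turning circulation into sharpness}\label{sec:engine}
Fix a configuration and a closed set $\mathcal Z\subset\R^m$. Suppose that no stationary law with $a\in\mathcal Z$ almost surely has zero circulation. The circulations of these laws form a compact convex set, which can be separated from zero. There is thus an antisymmetric matrix $\Theta$ such that
\[
\sum_{i,j}\Omega_{ij}\ip{\Theta\nu_i}{\nu_j}\le-1\quad\text{for all of them.}
\]

Take the two-layer linear convolutional network with kernel $u\in\R^m$, two input patches $x=(x',x'')$, and output weights $v\in\R^2$:
\begin{equation}\label{eq:cnn}
f(\theta,x)=v_1\ip{u}{x'}+v_2\ip{u}{x''}.
\end{equation}
For constants $\lambda,L>0$, choose
\[
x_i'=\lambda\nu_i,\qquad x_i''=\lambda(\nu_i+L\Theta\nu_i),\qquad y_i=0,\qquad\theta^*=(u;v_1,v_2)=(0;1,0).
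\]
Near $\theta^*$, the manifold $\Gamma$ is $\{u=0\}$. On it, $V_j$ has only a $u$ component, and $\nabla^2r_iV_j$ has only a $v$ component. All the vectors $A_{ij}$ are therefore tangent to $\Gamma$. At $\theta^*$ we have $K=\lambda G$ and
\[
D_{V_j}V_i=\big(0;\ G_{ij},\ G_{ij}+L\ip{\Theta\nu_i}{\nu_j}\big).
\]
In particular $U_i$ does not depend on $i$ there, so $K_{ij}U_i$ is symmetric in $(i,j)$. The circulation term of~\eqref{eq:two} at $\theta^*$ is consequently $(0;0,b)$ with $b\ge L$. Moreover,
\[
\nabla_\Gamma S_h(\theta^*)=(0;\gamma,\gamma),\qquad\gamma=2\Big(2-\frac{h(0)}{h(\lambda^2)}\Big).
\]
We take $\lambda$ small, so that $\gamma>0$, and then $L>M_2\gamma/2$. Along each of the velocities considered, the derivative of $S_h$ is at least $L\gamma-M_2\gamma^2/2>0$. By the closed graph property, a positive lower bound persists on a neighborhood of $\theta^*$.

If $a_t\in\mathcal Z$ for all $t\le T/\eta^2$ with probability tending to one, then the laws $\pi_\tau$ of Section~\ref{sec:limit} are carried by $\mathcal Z$. For small $T$, we conclude that there is $c>0$ with
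\begin{equation}\label{eq:up}
\Pb\big(S_h(\theta^\eta(T))\ge S_h(\theta^*)+c\big)\longrightarrow1 .
\end{equation}
It remains to find the configuration and the set $\mathcal Z$.

\subsection{Case of a non-arithmetic law}
Here we take $\mathcal Z=\R^m$. We suppose that every configuration has a stationary law with $\Omega=0$, and we deduce that $\xi$ is Rayleigh. The idea is to use one rare pattern as a probe of many orthogonal ones.

Fix $k$, a unit vector $\nu\in\R^k$, and $\varepsilon\in(0,1)$. In $\R^{k+1}$, take
\[
\nu_j=e_j\ \ (j\le k),\qquad\nu_{k+1}=(\nu\cos\varepsilon,\ \sin\varepsilon),\qquad p_j\propto\delta^j .
\]
Write $Y=(X_1,\dots,X_k,b)$, and choose for each $\delta$ a stationary law with $\Omega=0$. By~\eqref{eq:zero} these laws are tight. Let $\delta\to0$ along a convergent subsequence.

Let $j\le k$, and let $\psi$ be a bounded continuous function of $(X_j,\dots,X_k,b)$. The patterns $1,\dots,j-1$ do not change it, and the patterns after $j$ have probability $o(p_j)$. Dividing $\int\mathcal L\psi\,d\pi=0$ by $p_j$, we see that in the limit the pair $(X_j,s_j)$ is invariant conditionally on $(X_{j+1},\dots,X_k,b)$. By Lemma~\ref{lem:one}, the limit variables $X_1,\dots,X_k$ are independent with density $q_\xi$, and are jointly independent of $b$.

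We have $\E|X_j|=c_*$ along the sequence, by~\eqref{eq:zero}, and also in the limit, by~\eqref{eq:q}. The $X_j$ are therefore uniformly integrable. Passing to the limit in~\eqref{eq:zero} for $i=k+1$, with Fatou's lemma for the second relation, gives
\[
\E\big[s_{k+1}\ip{\nu}{X}\big]=c_*\cos\varepsilon,\qquad\E\big|\ip{\nu}{X}\cos\varepsilon+b\sin\varepsilon\big|\le c_* .
\]
The variable $\ip{\nu}{X}$ is symmetric and independent of $b$, so removing $b$ cannot increase the second expectation. Hence $c_*\cos\varepsilon\le\E|\ip{\nu}{X}|\le c_*/\cos\varepsilon$. The law of $X$ does not depend on $\varepsilon$, and we obtain
\[
\E|\ip{\nu}{X}|=c_*\qquad\text{for every }k\text{ and every unit vector }\nu\in\R^k .
\]

Let $\sigma^2$ be the variance of $q_\xi$, and let $Z,Z'$ be standard Gaussian variables, independent of each other and of $X_1$. Take $\nu$ proportional to $(1,t/\sqrt{k-1},\dots,t/\sqrt{k-1})$ and let $k\to\infty$. The central limit theorem, with bounded second moments, gives $\E|X_1+t\sigma Z|=c_*\sqrt{1+t^2}$. Letting $t\to\infty$ shows that $c_*=\sigma\E|Z|$. Therefore
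\[
\E|X_1+t\sigma Z|=\E|\sigma Z'+t\sigma Z|\qquad\text{for all }t>0 .
\]
Since $|x|$ is a constant multiple of $\int_0^\infty(1-\cos zx)\,z^{-2}dz$, this reads
\[
\int_0^\infty\frac{\E\cos(zX_1)-e^{-\sigma^2z^2/2}}{z^2}\;e^{-t^2\sigma^2z^2/2}\,dz=0\qquad\text{for all }t>0 .
\]
The fraction is integrable, so it vanishes by uniqueness of the Laplace transform. Thus $q_\xi$ is Gaussian. By~\eqref{eq:q} and $\Pb(\xi>0)=1$, the law of $\xi$ is Rayleigh.

\subsection{Case of the constant step and of other arithmetic laws}
After rescaling $\eta$, the values of $\xi$ are integers with greatest common divisor one. The fast chain now remembers the fractional part of $a$, and we choose this fractional part. For small $\kappa>0$, take $m=2$, $\ip{\nu_1}{\nu_2}=\kappa$, $p_2=\kappa$, and
\[
\mathcal Z_\kappa=\big\{a:\ \operatorname{dist}(a_1,\Z)\le\kappa/10,\ \ \operatorname{dist}(a_2,\Z+\tfrac12)\le\kappa/10\big\}.
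\]
We claim that for small $\kappa$, no stationary law carried by $\mathcal Z_\kappa$ has $\Omega=0$.

Otherwise, such laws exist along a sequence $\kappa\to0$. They are tight by~\eqref{eq:zero}, and we pass to a limit. In the limit, $a\in\Z\times(\Z+\frac12)$ and $s_2=\operatorname{sign}a_2$. Since $p_2\to0$, the pair $(a_1,s_1)$ is invariant conditionally on $a_2$. On the part of $\mathcal Z_\kappa$ where $|a_1|<1/2$, the number $a_1+\kappa a_2$ has the sign of $a_2$. In the limit we thus have $s_1=s_2$ when $a_1=0$. Lemma~\ref{lem:one}, applied to $s_2a_1$ conditionally on $a_2$, gives
\[
\E[s_2a_1]=-\tfrac12,\qquad\E|a_1|=c_* .
\]
Along the sequence,~\eqref{eq:zero} gives $\E|a_1|=c_*+O(\kappa)$, so $a_1$ is uniformly integrable. But $\Omega=0$ requires $\E[s_2a_1]=0$ along the sequence. This contradiction proves the claim.

Fix such a $\kappa$, and start the network of Section~\ref{sec:engine} at $\zeta_0=\theta^*$, $a_0=(0,\frac12)$. Its vectors $A_{ij}$ are tangent, so each step changes $a$ by an integer vector plus $O(\eta^2\ell^3)$. By~\eqref{eq:cubes}, with probability tending to one, these errors add up to $O(T)$. For small $T$, the variable $a_t$ therefore remains in $\mathcal Z_\kappa$, and~\eqref{eq:up} holds. The two cases together give the converse of Theorem~\ref{th:flow}.

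\begin{theorem}\label{th:only}
Let $h$ be any filter. Let $\xi>0$ have finite moments of all orders and a law that is not Rayleigh, for instance $\xi=1$. Then there are patterns for a network~\eqref{eq:cnn}, sampling probabilities $p_i$, a point $\theta^*\in\Gamma$, starting points $\theta_0=\theta^*+O(\eta)$, and constants $T,c>0$, such that the spectral rule satisfies
\[
\Pb\big(S_h(\theta^\eta(T))\ge S_h(\theta^*)+c\big)\longrightarrow1\qquad\text{as }\eta\to0 .
\]
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Sparse regression: the damping decides}
Consider the diagonal network of~\cite{woodworth}:
\[
f(\theta,x)=\ip{\beta}{x},\qquad\beta_j=u_j^2-v_j^2,\qquad\theta=(u,v)\in(0,\infty)^{2d}.
\]
Label noise is known to lead SGD to sparse solutions in this model~\cite{lwa}. Let the inputs be the rows of a matrix $X\in\{\pm1\}^{m\times d}$ of rank $m$, and let $y\ne0$. Every exact fit then belongs to $\Gamma$, and all the $\rho_i$ are equal to $\rho=4\|\theta\|^2$.

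The gradients $\nabla r_i$ are diagonal linear vector fields, so they commute. The brackets of the $V_i$ are thus normal to $\Gamma$. In addition, $K$ is symmetric and $\Pi U_i$ does not depend on $i$. Hence $B_{ij}=B_{ji}$, and Theorem~\ref{th:flow} applies to every law of $\xi$. For the damped Newton direction, the flow is
\[
\dot\theta=-2M_2\Big(\frac1\rho-\frac1\mu\Big)\Pi\theta ,
\]
and the case $h=1$ corresponds to $\mu=\infty$.

Let $z=(u_j^2,v_j^2)_j\in\R^{2d}$, with initial value $z^0$, and let $\alpha(\tau)=4M_2\int_0^\tau(\rho^{-1}-\mu^{-1})\,d\tau'$. Since $\theta-\Pi\theta$ is a combination of the $\nabla r_i$, the vector $\log z-\log z^0+\alpha\mathbf 1$ stays in the row space of $(X,-X)$. This is the optimality condition for
\[
\min\Big\{\alpha\sum_lz_l+\sum_lz_l\Big(\log\frac{z_l}{z^0_l}-1\Big):\ z\ge0,\ (X,-X)z=y\Big\}.
\]
This strictly convex problem has a unique solution, which is positive and continuous in $\alpha\in\R$. Comparing the optima for two values of $\alpha$ shows that $\rho=4\sum_lz_l$ is nonincreasing in $\alpha$. Also $\rho\ge4\ell_*>0$, where $\ell_*=\min\{\|\beta\|_1:X\beta=y\}$. Thus $\dot\alpha$ is bounded, and the flow exists for all times.

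If $\rho(\theta^*)<\mu$, then $\dot\alpha\ge\dot\alpha(0)>0$ and $\alpha\to\infty$. The entropy term is bounded below. Comparison with a feasible point of sum $\ell_*$ then gives $\|\beta\|_1\le\sum_lz_l\le\ell_*+O(1/\alpha)$.

If $\rho(\theta^*)>\mu$, then $\dot\alpha\le\dot\alpha(0)<0$ and $\alpha\to-\infty$. Each product $u_jv_j$ grows like $e^{-\alpha}$, so $\rho\to\infty$. The vector $\log(u/v)$ keeps a constant projection on $\ker X$, and $\beta_j=2u_jv_j\sinh\log(u_j/v_j)$. If that projection is nonzero, $\beta$ diverges.

\begin{corollary}\label{cor:sparse}
For this model and the damped Newton or saddle-free direction, with any law of $\xi$ including $\xi=1$, the limit $\eta\to0$ is a flow that exists for all times. As $\tau\to\infty$:
\begin{itemize}
\item if $\mu>\rho(\theta^*)$, then $\|\beta\|_1$ tends to its minimum among all interpolants, and the same holds from every $\theta^*$ for the gradient and Gauss--Newton directions;
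\item if $\mu<\rho(\theta^*)$, then $\rho\to\infty$, and $\|\beta\|\to\infty$ unless the initial vector $\log(u/v)$ lies in the row space of $X$.
\end{itemize}
\end{corollary}

When the labels come from a sparse vector that is the unique minimal $\ell_1$ interpolant, the first case recovers that vector. The training error is zero along the flow in both cases.

\subsection{The MK direction}
Consider a bias-free leaky ReLU network $x(k)=F(W(k)x(k-1))$, $k=1,\dots,n$, with $n\ge2$ and scalar output $f=x(n)$. Let $a(k)=W(k)x(k-1)$ and $\gamma_k=\partial f/\partial a(k)$. Let $\kappa_k$ be the largest entry of $F'(a(k))$, with $\kappa_0=1$.

We insert the regularization parameters selected in~\cite{mk} into the undamped MK direction of that paper. We use the unregularized adjoint vectors in both formulas; \cite{mk} specifies this choice only for the former. The result is $R=sV$, where the block of $V$ for $W(k)$ is
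\[
V^{(k)}=\frac{1}{\kappa_{k-1}}\,\frac{\gamma_k}{\|\gamma_k\|}\,x(k-1)^T .
\]
This is a layerwise rescaling rather than a spectral rule, so we return to Theorem~\ref{th:limit}.

Take one pattern with a nonzero label. On $\Gamma$, all $x(k)$ are nonzero. So are all $\gamma_k$, since $\ip{\gamma_k}{a(k)}=f$ by homogeneity. The $\kappa_k$ are locally constant, and $K>0$. The rule is thus regular, and its drift is $-\frac{M_2}{2}\Pi D_VV$.

Suppose that the drift vanishes somewhere, so that $D_VV=cV$ for a scalar $c$. The block $V^{(1)}$ has constant norm, so its derivative is orthogonal to it, and $c=0$. The block $V^{(n)}$ equals $x(n-1)^T/\kappa_{n-1}$, so $D_Vx(n-1)=0$. This contradicts the chain rule, which gives
\[
\gamma_nW(n)\,D_Vx(n-1)=\sum_{k<n}\frac{\|\gamma_k\|\,\|x(k-1)\|^2}{\kappa_{k-1}}>0 .
\]

The smallest case can be solved exactly. With two positive scalar weights and $x(0)=y=1$, we have $V=(1,w_1)$. Each step increases $w_1^2-2w_2$ by exactly $\eta^2\xi_t^2$, whatever the sign of the error. In the limit, $w_2=1/w_1$ and $w_1^2-2/w_1$ grows at the rate $M_2$, while $\rho=w_1^2+w_1^{-2}$.

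\begin{corollary}\label{cor:mk}
For the MK direction as defined above, on one pattern with a nonzero label, the drift vanishes nowhere on $\Gamma$, for all depths $n\ge2$ and all widths. With two positive scalar weights and $x(0)=y=1$, the Hessian radius of the unregularized cost satisfies $\rho(\tau)/\tau\to M_2$ along the limiting flow.
\end{corollary}

\section{Conclusion and Future Work}\label{sec:end}
Two choices determine the drift of a normalized one-pattern spectral method along the exact fits. The filter fixes the potential $S_h$, which favors flatness only while $h(\rho)>h(0)/2$. The law of the step length decides whether this potential is followed on every problem, and the Rayleigh laws are the only ones for which it is. They cost one random number per step.

Our results are limits as $\eta\to0$, without a rate. They assume a scalar output, independent pattern gradients, and a start within $O(\eta)$ of an exact fit. The counterexamples of Theorem~\ref{th:only} use unequal sampling probabilities. For the constant step we have no general formula for the circulation, and its size in large trained networks is unknown. It would also be useful to know whether mini-batches and vector outputs admit a counterpart of the Rayleigh law.

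\begin{thebibliography}{99}
\bibitem{hs} S. Hochreiter and J. Schmidhuber. Flat minima. \emph{Neural Computation}, 9, 1997.
\bibitem{mk} F. B. Mehouachi and C. Kasmi. Exact stochastic second order deep learning. arXiv:2104.03804, 2021.
\bibitem{dauphin} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. \emph{NeurIPS}, 2014.
\bibitem{sassha} D. Shin, D. Lee, J. Chung and N. Lee. SASSHA: Sharpness-aware adaptive second-order optimization with stable Hessian approximation. \emph{ICML}, 2025.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem{damian} A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
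\bibitem{lwa} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022. arXiv:2110.06914.
\bibitem{adam} X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. \emph{NeurIPS}, 2025.
\bibitem{wen} K. Wen, T. Ma and Z. Li. How does sharpness-aware minimization minimize sharpness? \emph{ICLR}, 2023.
\bibitem{alp} S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. \emph{ICML}, 2022.
\bibitem{josz} C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.
\bibitem{ltz} J. Li, X. Tang and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
\bibitem{kurtz} T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In \emph{Applied Stochastic Analysis}, Springer, 1992.
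\bibitem{sl} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{IEEE Conference on Decision and Control}, 1991.
\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.
\bibitem{knight} F. B. Knight. On the absolute difference chains. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 43, 1978.
\bibitem{braverman} M. Sh. Braverman. Characteristic properties of normal and stable distributions. \emph{Theory of Probability and Its Applications}, 30, 1985.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\end{thebibliography}
\end{document}
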